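# Mobile test charges in a Coulomb gas at complex particle number, and the open-string amplitudes of the rolling tachyon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jokela, Järvinen and Keski-Vakkuri expressed the $n$-point open-string tachyon amplitude on a decaying D-brane as the time integral of a power series. Its $N$th coefficient is the partition function of $N$ unit charges and $n$ test charges on a circle. Their method of evaluation requires a slowly growing continuation to complex $N$, which they had for $n=1$. I construct this continuation for every $n$, as an explicit integral of a Fredholm determinant, and deduce that the series extends to all times and decays at late times. The result is an exact formula for the amplitude. Divergences at coinciding test charges are defined by analytic continuation, and two conditions on the exponents are assumed. For on-shell strings they say that no proper subset has zero spatial momentum and that no intermediate open string is on shell.

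## 1. Purpose and result

The decay of an unstable D-brane is modelled by timelike boundary Liouville theory [1]. Following [2], Jokela, Järvinen and Keski-Vakkuri [3] expanded its amplitudes in the boundary coupling $\lambda>0$. At order $N$ one meets a gas of $N$ unit charges with test charges $\xi_a$ at angles $\tau_a$,

$$D_N(\tau)=\frac1{N!}\int\prod_{j=1}^N\frac{dt_j}{2\pi}\prod_{j<k}|e^{it_j}-e^{it_k}|^2\prod_{j,a}|e^{it_j}-e^{i\tau_a}|^{2\xi_a},\tag{1}$$

$$I(N)=\int\prod_{a=1}^n\frac{d\tau_a}{2\pi}\prod_{a<b}|e^{i\tau_a}-e^{i\tau_b}|^{2\xi_a\xi_b+2\kappa_{ab}}\,D_N(\tau).\tag{2}$$

As usual for string amplitudes, (2) is defined by analytic continuation from large $\operatorname{Re}\kappa_{ab}$. Apart from the momentum-conserving factor, the amplitude of [3] is

$$\mathcal A(s)=\int_{-\infty}^{\infty}dx^0\,e^{sx^0}\bar{\mathcal A}(2\pi\lambda e^{x^0}),\qquad \bar{\mathcal A}(z)=\sum_{N\ge0}(-z)^NI(N),\tag{3}$$

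taken at $s=\sum_a\xi_a+0$. For on-shell tachyons, $\xi_a=i\omega_a$ and $\kappa_{ab}=\vec k_a\cdot\vec k_b$, with $\vec k_a^2-\omega_a^2=1$ and $\sum_a\vec k_a=0$.

It is not obvious that (3) exists, because the time integral leaves the disc of convergence of the series. For $n=1$, $I(N)$ is a ratio of Barnes functions, and (3) was evaluated in [2, 3]. Schomerus [4] proved further exact identities for this gas by Toeplitz methods. For $n\ge2$, the authors of [3] replaced $I(N)$ by an approximation and continued it to $N=-s$; they call the outcome a toy model. Later they adopted the continuation in $N$ as a working rule within an electrostatic approximation, and suggested integrating over positions first when it is obstructed [5].

There is indeed an obstruction at fixed positions. For $\xi_1=\xi_2=1$ at angular distance $g$,

$$D_N=\frac{(N+2)^2}{(2\sin\frac g2)^2}+\frac{e^{i(N+2)g}+e^{-i(N+2)g}-2}{(2\sin\frac g2)^4}.\tag{4}$$

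The series $\sum_N(-z)^ND_N$ then has poles at $z=-e^{\pm ig}$, which sweep out the unit circle as $g$ varies. I show that the integration over positions removes all such singularities except the one at $z=-1$.

For $S\subseteq\{1,\dots,n\}$ put

$$\xi_S=\sum_{a\in S}\xi_a,\qquad d_S=|S|-1+2\sum_{a<b\in S}(\xi_a\xi_b+\kappa_{ab}),$$

where $\kappa_{ab}=\kappa_{ba}\in\mathbb C$. The two conditions are

$$\operatorname{Re}\sum_{a\in S,\,b\notin S}\kappa_{ab}<0\qquad\text{for }0<|S|<n,\tag{5}$$

$$d_S+j+m(1+2\xi_S)\ne0\qquad\text{for }|S|\ge2\text{ and integers }j,m\ge0.\tag{6}$$

**Theorem.** *Let $n\ge1$ and $\operatorname{Re}\xi_a\ge0$, and assume (5) and (6).*

*(i) There is a holomorphic function $\mathcal I$ on $\operatorname{Re}N>-1$ that equals $I(N)$ at $N=0,1,2,\dots$. For every $\epsilon>0$ there is a constant $c$ such that*

$$|\mathcal I(N)|\le\exp\big[c\,(1+|N|)^{1/2}\log^2(2+|N|)\big],\qquad\operatorname{Re}N\ge\epsilon-1.\tag{7}$$

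*This function is given by (9) below.*

*(ii) The series $\bar{\mathcal A}(z)$ converges for $|z|<1$ and extends holomorphically to $\mathbb C\setminus(-\infty,-1]$. It is $O(z^{\epsilon-1})$ as $z\to+\infty$, for every $\epsilon>0$. For $0<\operatorname{Re}s<1$ the integral (3) converges absolutely, and*

$$\mathcal A(s)=\frac{\pi(2\pi\lambda)^{-s}}{\sin\pi s}\,\mathcal I(-s).\tag{8}$$

By Carlson's theorem, $\mathcal I$ is unique. The formula for it is

$$\mathcal I(N)=\sum_{\text{orderings}}\ \prod_{j=1}^{n-1}\left[\int_0^\delta\frac{dg_j}{2\pi}+\int_\delta^{\delta+i\infty}\frac{dg_j}{2\pi}P_j^++\int_\delta^{\delta-i\infty}\frac{dg_j}{2\pi}P_j^-\right]\Phi(N,g,q)\bigg|_{q=1},\tag{9}$$

for any $0<\delta\le\delta_N=1/[100n(1+|N|)]$. The notation is as follows.

- The sum runs over the $n!$ linear orderings of the test charges, and $g_j$ is the $j$th gap between neighbours.
- $\Phi$ is given by the Fredholm determinant (20). It has a Laurent series in auxiliary variables $q_1,\dots,q_{n-1}$.
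- $P_j^+$ keeps the positive powers of $q_j$, and $P_j^-$ the negative ones. One test charge is marked once and for all. The power $q_j^0$ is assigned to $P_j^+$ if the marked charge lies to the right of gap $j$, and to $P_j^-$ otherwise.
- The vertical integrals are done first. The integrals over $(0,\delta)$ are then defined by continuation in the exponents of the colliding charges.

For on-shell strings, let $\omega_S$ and $\vec k_S$ be the total energy and momentum of $S$. Then (5) says that $\vec k_S\ne0$. Condition (6) says that $\omega_S^2-\vec k_S^2$ avoids the open-string mass levels $-1,0,1,\dots$. Under these conditions, and for every $n\ge2$, the amplitude of [3] therefore exists. It equals

$$\mathcal A(i\Omega+0)=-\frac{i\pi(2\pi\lambda)^{-i\Omega}}{\sinh\pi\Omega}\,\mathcal I(-i\Omega),\qquad\Omega=\sum_a\omega_a .$$

The conditions also hold for $\xi_a=\beta>0$ and $\kappa_{ab}=-\beta^2$. In this case $I(N)$ is a "moment of moments" of the characteristic polynomial in the circular unitary ensemble. Bailey and Keating [6] proved that it is a polynomial in $N$ for integer $\beta$. Part (i) gives its continuation in $N$ for all $\beta>0$.

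Condition (5) cannot simply be dropped. For example (4) with $\kappa_{12}=3$, one finds $I(N)=20(N+2)^2-12+2\delta_{N0}$, and Carlson's theorem rules out (i).

The large-$N$ asymptotics of (1) are well understood [7], also for merging charges [8], but they do not determine a continuation in $N$. Exact zero-mode calculations for the bulk timelike theory appear in [9]. To my knowledge, the existence of (3) for $n\ge2$ had not been proved. I do not address closed strings, the high-energy limit, or the comparison with the two-point function proposed in [1].

The proof starts from the Geronimo–Case–Borodin–Okounkov identity [10], which was applied to closed strings in [2]. Solvable clusters of charges are factored out of it, in the spirit of [11]. The powers of $q$ separate the oscillating Fisher–Hartwig branches discussed in [12], and each branch is then integrated in its own complex direction. This last step adapts the Lawrence–Varchenko decomposition of a simplex into cones [13]. It resembles the passage from Matsubara to retarded functions [14].

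Throughout, $0<\epsilon\le1$ and $\operatorname{Re}N\ge\epsilon-1$. Positive constants $c,c'$ may change from line to line and depend only on $n,\xi,\kappa,\epsilon$.

## 2. Reformulation in terms of a Fredholm determinant

Fix an ordering and label the charges so that $0=\tau_1<\dots<\tau_n<2\pi$, with $g_j=\tau_{j+1}-\tau_j$. For $\frac12\le r\le1$ let

$$f_\pm(t)=\prod_a\big(1-re^{\pm i(t-\tau_a)}\big)^{\xi_a},\qquad f=f_+f_-,$$

with principal branches. Modulo $2\pi$, the cuts of $f_+$ run vertically down from $\tau_a+i\log r$, and those of $f_-$ run up from $\tau_a-i\log r$. By Heine's identity, $D_N$ is the $N\times N$ Toeplitz determinant of $f$ at $r=1$.

For $r<1$ and every integer $N\ge0$, the identity of [10] states that this Toeplitz determinant equals

$$E\det(1-H^-H^+),\qquad E=\prod_{a,b}\big(1-r^2e^{i(\tau_a-\tau_b)}\big)^{-\xi_a\xi_b}.\tag{10}$$

The entries are the Fourier coefficients $H^-_{jk}=(f_-/f_+)_{N+j+k+1}$ and $H^+_{jk}=(f_+/f_-)_{-N-j-k-1}$, with $j,k\ge0$. For $N=0$ the expression (10) equals $1$.

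Let $\gamma_a^+$ and $\gamma_a^-$ be thin hairpins around the upper and lower cut at $\tau_a$. They avoid the real axis and pass the tip of the cut from left to right. Put $\phi_j(t)=e^{i(j+1/2)t}$. Deforming the Fourier integrals gives

$$H^\pm_{jk}=\sum_a\int_{\gamma_a^\pm}\frac{dt}{2\pi}\left(\eta_ae^{iNt}\frac{f_+(t)}{f_-(t)}\right)^{\pm1}\phi_j(\pm t)\phi_k(\pm t),\tag{11}$$

with $\eta_a=1$. We use (11) to define (10) for complex $N$ and arbitrary $\eta_a\ne0$. The result depends on $\eta$ only through $q_j=\eta_{j+1}/\eta_j$. We now pass to $r=1$ and to complex gaps in four steps.

**1) Separating the clusters.** Partition the charges into clusters $C$ of consecutive charges, and let $\eta_a=\eta_C$ be constant on each. Gaps within a cluster are called *inner*, and the others *outer*. A superscript $C$ means that only the charges of $C$ are retained.

Let $\delta\le1/100$ be a lower bound for the outer gaps and for the closing gap $2\pi-\tau_n$. Let $\Sigma_C^\pm$ be the boundary of the half-strip

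$$\operatorname{dist}\big(\operatorname{Re}t,[\min_C\tau_a,\max_C\tau_a]\big)\le\delta/4,\qquad\pm\operatorname{Im}t\ge-\delta/4.$$

It is oriented like the hairpins, which we take to lie inside it. The derivation below is unaffected by small displacements of these contours. The letters $u$ and $v$ refer to upper and lower contours respectively. Kernels act with the measure $dt/2\pi$, and transposes refer to the associated bilinear form.

On the vertical strip around $C$ choose a holomorphic square root

$$w_C=\Big(\eta_Ce^{iNt}\prod_{C'\ne C}f_+^{C'}/f_-^{C'}\Big)^{1/2}.$$

On $L^2$ of the hairpins, let $V$ multiply by $(f_+^C/f_-^C)^{\pm1}$ on $\gamma_a^\pm$, $a\in C$. Let $X$ send $(\alpha,\beta)\in\ell^2\oplus\ell^2$ to the function that equals $w_C(u)\sum_j\alpha_j\phi_j(u)$ on upper hairpins and $w_C(v)^{-1}\sum_j\beta_j\phi_j(-v)$ on lower ones.

Because $\operatorname{Re}\xi_a\ge0$ and $\operatorname{Re}N>-1$, $V$ is bounded and $X$ is Hilbert–Schmidt. Moreover $X^TVX=\operatorname{diag}(H^+,H^-)$. If $J$ exchanges the two copies of $\ell^2$ and $Q=XJX^T$, it follows that $\det(1-H^-H^+)=\det(1-VQ)$.

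Let $Q_0=\bigoplus_CX_CJX_C^T$, where $X_C$ is the same construction for the cluster $C$ alone, with $N=0$ and $\eta=1$. The case $N=0$ of (10) gives $\det(1-VQ_0)=\prod_C1/E^C\neq0$. Hence (10) equals

$$\frac{E}{\prod_CE^C}\det\big(1-G(Q-Q_0)\big),\qquad G=(1-VQ_0)^{-1}V.\tag{12}$$

Put $\sigma(t)=i/[2\sin(t/2)]$, so that $\sigma(t)=\sum_{j\ge0}\phi_j(t)$ for $\operatorname{Im}t>0$. The kernel of $Q-Q_0$ vanishes between two upper or two lower contours. Between an upper contour of $C$ and a lower contour of $C'$ it is

$$B(u,v)=B(v,u)=\left(\frac{w_C(u)}{w_{C'}(v)}-\delta_{CC'}\right)\sigma(u-v).\tag{13}$$

This function is holomorphic on the $\delta/8$-neighbourhoods of the half-strips, since the pole at $u=v$ cancels. It is $O(e^{-\epsilon(|u|+|v|)/2})$ there, uniformly in $r$. It therefore defines a trace-class operator $B$ on $L^2(\bigcup\Sigma_C^\pm)$, by the argument in step 1 of section 3.

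Cauchy's formula gives $Q-Q_0=RBR^T$. Here $R(u,u')=\sigma(u-u')$ and $R(v,v')=\sigma(v'-v)$, with primed points on $\Sigma_C^\pm$ and unprimed points on the hairpins of the same cluster. The operator $R$ is bounded. The determinant in (12) thus becomes $\det(1-\Gamma B)$, where $\Gamma=R^TGR$ is block diagonal in the clusters.

**2) Computing $\Gamma$.** In this step $f_\pm$ and $H^\pm$ refer to one cluster at $N=0$. We have

$$X_C^TGX_C=\begin{pmatrix}1&-H^+\\-H^-&1\end{pmatrix}^{-1}\begin{pmatrix}H^+&0\\0&H^-\end{pmatrix}.$$

The second row of this matrix is $(Y-1,\ YH^-)$, where $Y=(1-H^-H^+)^{-1}$.

Write $T(\psi)=(\psi_{j-k})$, $H(\psi)=(\psi_{j+k+1})$ and $\tilde\psi(t)=\psi(-t)$. The standard product rules are [15]

$$T(\psi\chi)=T(\psi)T(\chi)+H(\psi)H(\tilde\chi),\qquad H(\psi\chi)=T(\psi)H(\chi)+H(\psi)T(\tilde\chi).$$

The first gives $1-H^-H^+=T(f_-/f_+)T(f_+/f_-)$. Since $H(f_-^{\pm1})=H(\tilde f_+^{\pm1})=0$, we obtain

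$$Y=T(1/f_+)T(f)T(1/f_-),\qquad YH^-=-T(1/f_+)H(f)T(1/f_+)^T.$$

The kernel of $\Gamma$ is holomorphic in $u$ outside the upper hairpins and in $v$ outside the lower ones, modulo $2\pi$. We may therefore compute it for $\operatorname{Im}u<0<\operatorname{Im}v$. There $R(\cdot,u)=X_C(\alpha,0)$ with $\alpha_j=\phi_j(-u)$, and $R(\cdot,v)=X_C(0,\beta)$ with $\beta_j=\phi_j(v)$. These vectors satisfy $T(1/f_-)\alpha=\alpha/f_-(u)$ and $\beta^TT(1/f_+)=\beta^T/f_+(v)$. Summing geometric series yields

$$\begin{aligned}
\Gamma(v,u)=\Gamma(u,v)&=\sigma(v-u)\left[\frac{F_+(v)+F_-(u)}{f_+(v)f_-(u)}-1\right],\\
\Gamma(v,v')&=\sigma(v-v')\,\frac{F_+(v)-F_+(v')}{f_+(v)f_+(v')},\\
\Gamma(u,u')&=\sigma(u'-u)\,\frac{F_-(u)-F_-(u')}{f_-(u)f_-(u')}.
\end{aligned}\tag{14}$$

The last line follows from the preceding one by the reflection $t\to-t$. Here

$$F_\pm(t)=\pm\frac i2\int_0^{2\pi}\frac{dt'}{2\pi}f(t')\cot\frac{t-t'}2\qquad(\pm\operatorname{Im}t>0).\tag{15}$$

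These functions are continued across the real axis, away from the cuts, by

$$F_++F_-=f_+f_-.\tag{16}$$

**3) The limit $r\to1$.** Within distance $\delta/8$ of $\Sigma_C^\mp$, the functions $1/f^C_\pm$ and $F^C_\pm/f^C_\pm$ are bounded by $\delta^{-c}$. For the first function this follows from $\operatorname{Re}\xi_a\ge0$. For the second, use (15) in one half-plane, indenting the path when $t$ is near the real axis, and use $F_\pm/f_\pm=f_\mp-F_\mp/f_\pm$ in the other.

The factors multiplying $\sigma$ in (14) vanish at coinciding arguments. Cauchy's estimate and the Schur test therefore give

$$|\Gamma(t,t')|\le\delta^{-c}e^{-|\operatorname{Im}(t-t')|/2},\qquad\|\Gamma\|\le\delta^{-c}.\tag{17}$$

These bounds are uniform in $r$ and in the inner gaps, however small.

The kernels converge pointwise as $r\to1$. By Hadamard's inequality and dominated convergence, so does the Fredholm series of $\det(1-\Gamma B)$. Hence (10) has a limit, which by construction is independent of the choice of clusters. We define $\Phi(N,g,q)$ as this limit multiplied by the product over $a<b$ in (2). For integer $N$ and $q=1$, it is the integrand of (2).

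The ratio $E/\prod_CE^C$ cancels the exponents $2\xi_a\xi_b$ between different clusters. So with

$$W_{\rm in}=\prod_{\substack{a<b\\\text{same cluster}}}\Big(2\sin\frac{\tau_b-\tau_a}2\Big)^{2\xi_a\xi_b+2\kappa_{ab}},\tag{18}$$

$$W_{\rm out}=\prod_{\substack{a<b\\\text{different clusters}}}\Big(2\sin\frac{\tau_b-\tau_a}2\Big)^{2\kappa_{ab}},\tag{19}$$

we have

$$\Phi(N,g,q)=W_{\rm in}W_{\rm out}\det(1-\Gamma B),\tag{20}$$

provided $q_j=1$ for the inner gaps. From now on $r=1$.

**4) Complex gaps.** For $0<\pm\operatorname{Re}t<2\pi$ one has $(1-e^{it})^\xi/(1-e^{-it})^\xi=e^{i\xi(t\mp\pi)}$. Thus $w_C$ is a pure exponential. Measure positions on $\Sigma_C^\pm$ from the leftmost charge $\tau_C$ of the cluster. Then $\Gamma$ depends only on the inner gaps.

Put $\nu=N+1+\sum_a\xi_a$ and $\nu_C=\nu-\xi_C$, and note that $\operatorname{Re}\nu\ge\operatorname{Re}\nu_C\ge\epsilon$. The blocks of $B$ become $(\theta_C/\theta_{C'})^{1/2}b_{CC'}$, where

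$$b_{CC'}(u,v)=\frac{e^{i(\nu_Cu-\nu_{C'}v)/2}-\delta_{CC'}e^{i(u-v)/2}}{1-e^{i(\tau_C-\tau_{C'}+u-v)}},\tag{21}$$

$$\theta_C=\eta_C\exp\Big[i\nu\tau_C+i\sum_{a\in C}\xi_a(\tau_a-\tau_C)+i\pi\sum_{b>C}\xi_b-i\pi\sum_{b<C}\xi_b\Big].\tag{22}$$

Changing the sign of one root $\theta_C^{1/2}$ conjugates $B$ by an operator that commutes with $\Gamma$, so it does not affect the determinant.

These expressions are holomorphic in $N$, in $q_j\ne0$, and in the outer gaps, as long as the real parts of the gaps keep the strips disjoint. Taking single charges as clusters extends $\Phi$ to the tube $\operatorname{Re}g_j>0$, $\sum_j\operatorname{Re}g_j<2\pi$. By the identity theorem, (20) remains valid for any clusters with real inner gaps and complex outer gaps.

Finally let $y_a=\operatorname{Im}\tau_a$, which takes a constant value $y_C$ on each cluster. Condition (5) gives

$$\sum_{a<b}\operatorname{Re}\kappa_{ab}\,|y_a-y_b|=\int dy\sum_{y_a<y<y_b}\operatorname{Re}\kappa_{ab}\le-c'(\max y_a-\min y_a).$$

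If the outer and closing gaps have real part at least $\delta$, it follows that

$$|W_{\rm out}|\le\delta^{-c}\exp\Big(-c'\sum_j|\operatorname{Im}g_j|\Big).\tag{23}$$

Only exponents between different clusters enter this bound.

## 3. Growth of the determinant

Let $\delta\le\delta_N$. Suppose that the inner gaps lie in $[0,2\delta]$, and that the outer gaps satisfy $\delta\le\operatorname{Re}g_j\le2\delta$ and $\varepsilon_j\operatorname{Im}g_j\ge0$ for given signs $\varepsilon_j$. We show that

$$\Big|\prod_{j\text{ outer}}P_j^{\varepsilon_j}\det(1-\Gamma B)\Big|_{q=1}\le\exp\big(c\,\delta^{-1/2}\log^2\delta\big).\tag{24}$$

The proof uses only two properties of $\Gamma$: it is block diagonal, and $\|\Gamma\|\le\delta^{-c}$. It also applies when the inner gaps are displaced by complex amounts of size at most $\delta/100n$, with the contours and the numbers $y_C$ held fixed. By continuity we may assume $\varepsilon_j\operatorname{Im}g_j>0$.

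**1) A bound for all blocks.** We have $|\nu_C|\delta\le c$, and the half-strips have width at most $c\delta$. On their $\delta/8$-neighbourhoods, therefore,

$$|b_{CC'}(u,v)|\le c\,\delta^{-1}e^{-\epsilon(|u|+|v|)/2}.$$

Indeed, the denominator of (21) has modulus at least $c'\delta$ unless $C=C'$ and $|u-v|<\delta$. In that case the quotient is $O(1+|\nu_C|)$.

Cut $\Sigma_C^+$ into arcs of length $\delta/16$. On each arc, expand $b_{CC'}$ in a Taylor series in $u$ about a point of the arc. Every term has rank one, and Cauchy's estimate supplies a factor $2^{-k}$ for the $k$th term. Summing over terms and arcs bounds the trace norm:

$$\|b_{CC'}\|_1\le\delta^{-c}.\tag{25}$$

**2) Blocks of nearly finite rank.** Suppose $y_C\ge y_{C'}$, and let $M\ge1$ be an integer. The part $\operatorname{Im}u\le\sqrt\delta$ of the contour consists of at most $c\delta^{-1/2}$ arcs. On each we keep $M$ Taylor terms.

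On the rest of the contour, the exponential in the denominator of (21) has modulus at most $e^{-\sqrt\delta/2}$. There we expand in a geometric series and keep $\lceil M\delta^{-1/2}\rceil$ terms, each of rank at most two.

In this way $b_{CC'}$ is written as an operator of rank at most $cM\delta^{-1/2}$ plus a remainder of trace norm at most $\delta^{-c}e^{-M/2}$.

**3) Suppressing the other blocks.** Let $\rho_C$ be the number of clusters $C'$ with $y_{C'}<y_C$. For $\Lambda\ge2$, consider the torus

$$|\eta_C|=\Lambda^{\rho_C}e^{y_C\operatorname{Re}\nu}.\tag{26}$$

Since $|\nu\operatorname{Re}\tau_C|\le c$, formula (22) gives $c'\Lambda^{\rho_C}\le|\theta_C|\le c\Lambda^{\rho_C}$ on this torus. Blocks with $y_C<y_{C'}$ thus carry a factor of at most $c\Lambda^{-1/2}$. All others carry a factor of at most $c\Lambda^{n/2}$ and are covered by step 2. Hence $\Gamma B=A_1+A_2$, with

$$\operatorname{rank}A_1\le cM\delta^{-1/2},\qquad\|A_2\|_1\le\delta^{-c}\big(\Lambda^{-1/2}+\Lambda^{n/2}e^{-M/2}\big),\qquad\|\Gamma B\|\le\delta^{-c}\Lambda^{n/2}.$$

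The constants do not depend on $\Lambda$ or $M$.

Choose $\Lambda$ as a sufficiently large fixed power of $1/\delta$, and then $M$ of order $\log(1/\delta)$, so that $\|A_2\|_1\le1$. Weyl's inequality and the min–max principle for singular values [15] give

$$|\det(1-\Gamma B)|\le(1+\|\Gamma B\|)^{\operatorname{rank}A_1}e^{\|A_2\|_1}\le\exp\big(c\,\delta^{-1/2}\log^2\delta\big)$$

on the torus (26).

On that torus $|q_j|^{\varepsilon_j}\ge\Lambda$, because $\rho_C$ and $y_C\operatorname{Re}\nu$ both increase with $y_C$. Consider a monomial $\prod_jq_j^{K_j}$ with all $\varepsilon_jK_j\ge0$. By Cauchy's estimate, its Laurent coefficient is at most

$$\Lambda^{-\sum_j|K_j|}\exp\big(c\,\delta^{-1/2}\log^2\delta\big)\tag{27}$$

in modulus. Summation over these monomials proves (24).

## 4. Colliding charges

Multiply out the product in (9). In each term, declare the gaps integrated over $(0,\delta)$ to be inner. By (23) and (24) the vertical integrals converge. What remains is

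$$\int W_{\rm in}\,Z\prod_{j\text{ inner}}dg_j,\tag{28}$$

where $Z$ is a bounded function of the inner gaps that does not involve the exponents $\kappa_{ab}$ within clusters. We must continue (28) in these exponents without losing the bound.

**1) Isolating the non-analytic part.** Let $p_a=(\tau_a-\tau_C)/\delta$ for $a\in C$. These variables range over a compact set that is independent of $N$ and $\delta$. Work near one of its points $p^0$, with the contours belonging to $p^0$.

Let $L_C$ be the interval spanned by the $p_a^0$, $a\in C$, extended by $1/32$ at both ends. On the Banach space of bounded holomorphic functions on the $1/32$-neighbourhood of $L_C$, define the functional

$$\ell_C[\varphi]=\int_{L_C}\varphi(t)\prod_{a\in C}|t-p_a|^{2\xi_a}\,dt.\tag{29}$$

The contribution of the interval $\delta L_C$ to (15) has the form $\pm\ell_C[\varphi]$. For $t$ within $\delta/8$ of the contours, this $\varphi$ is uniformly bounded and holomorphic in $t$ and $p$. The rest of (15), the functions $f_\pm^C$ near the contours, $B$ and $W_{\rm out}$ are all holomorphic in $p$ on a complex neighbourhood of $p^0$ of fixed size.

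Now regard $p$ and $\ell=(\ell_C)$ as independent variables. The terms containing $\ell$ cancel in (16), so the proof of (17) still applies and gives $\|\Gamma\|\le\delta^{-c}(1+\|\ell\|)$. Section 3 then shows that

$$Z=\hat Z(N,p,\ell(p)),\qquad|\hat Z|\le\exp\big(c\,\delta^{-1/2}\log^2\delta\big).\tag{30}$$

Here $\hat Z$ is holomorphic, and the bound holds for $p$ in this neighbourhood and $\ell$ in any fixed ball.

**2) Sector coordinates.** We use coordinates of Hepp–Speer type [16]. Split each cluster at its largest gap, split each part at its own largest gap, and continue. This produces a tree of sets $S$ with $|S|\ge2$. Let $g_S$ be the largest gap in $S$. Put $x_S=g_S/g_{S'}$ if $S'$ is the parent of $S$, and $x_C=g_C/\delta$ for a whole cluster.

Up to a null set, the domain of (28) splits into finitely many cubes $0<x_S\le1$, one for each choice of trees. If $S$ is the smallest set containing $a<b$, then $(\tau_b-\tau_a)/g_S$ is a polynomial in $x$ that is at least $1$ on the cube. Consequently

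$$W_{\rm in}\prod dg_j=\delta^{\sum_Cd_C}\,U(x)\prod_Sx_S^{d_S-1}dx_S,\tag{31}$$

where $U$ is holomorphic and bounded near the closed cube, uniformly in $\delta$.

**3) The local form of $\ell$.** Let $\tilde x_S=x_S^{1+2\xi_S}$, multiplied by $\log x_S$ if $2\xi_S$ is an integer. We claim that near each point $x^0$ of the closed cube, $\ell$ is a holomorphic function of the variables $x_S$ and $\tilde x_S$.

For a set $S$ in the tree, put $\hat p_a=(\tau_a-\min_S\tau)/g_S\in[0,n-1]$. These are polynomials in the variables below $S$. We prove the claim, by induction up the tree, for

$$\varphi\mapsto\int_L\varphi(t)\prod_{a\in S}|t-x_S\hat p_a|^{2\xi_a}dt.$$

Here $L$ is any interval that contains the singular points in its interior, and $\varphi$ is bounded and holomorphic on any fixed neighbourhood of $L$. For a single charge at the origin there is nothing to prove.

Suppose $x_S^0>0$. Cut $L$ at a fixed point inside the largest gap. On each piece, the factors from the other part of $S$ are holomorphic and can be absorbed into $\varphi$. An affine substitution, holomorphic in $x$, then gives the functional for a smaller set. The displacement of the endpoints contributes a holomorphic term.

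Suppose $x_S^0=0$. Cut $L$ at $|t|=2nx_S$ and at $|t|=t_0$, with $t_0$ small and fixed. The outer part is holomorphic in $x$. The inner part is $x_S^{1+2\xi_S}$ times a functional of the kind just treated, applied to $\varphi(x_St)$.

On the two remaining intervals, expand $\varphi(\pm t)$ in powers $t^k$ and $\prod_a(1\mp x_S\hat p_a/t)^{2\xi_a}$ in powers $(x_S/t)^j$. The coefficients are bounded by $\|\varphi\|(2t_0)^{-k}$ and $cn^j$ respectively. With $\alpha=1+2\xi_S+k-j$, we have

$$x_S^j\int_{2nx_S}^{t_0}t^{\alpha-1}dt=\frac{t_0^\alpha x_S^j-(2n)^\alpha x_S^{1+2\xi_S+k}}{\alpha}.$$

For $\alpha=0$ the right side is replaced by $x_S^{1+2\xi_S+k}\log(t_0/2nx_S)$. The nonzero values of $\alpha$ stay away from zero. The double series therefore converges normally for small $x_S$ and $\tilde x_S$, which proves the claim.

**4) The continuation.** By compactness and step 3, we can choose a radius $r_0$ and a partition of the cube into finitely many boxes, both independent of $N$ and $\delta$, with two properties:

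- On each box, every $x_S$ either stays away from zero, or ranges over an interval $(0,x_*]$ on which $|x_S|,|\tilde x_S|\le r_0/2$.
- As a function of the pairs $(x_S,\tilde x_S)$ of the second kind, $UZ$ is holomorphic on the polydisc of radius $r_0$ and obeys the bound (30) there.

Expand in these pairs and integrate term by term. The integral $\int_0^{x_*}x_S^{d_S-1+j}\tilde x_S^m\,dx_S$ is meromorphic in $d_S$, with its only pole at $d_S+j+m(1+2\xi_S)=0$. It is $O((r_0/2)^{j+m})$, locally uniformly away from the poles, because a fixed number of the factors $x_S,\tilde x_S$ suffices to make it converge.

Hence (28) continues meromorphically and is regular under condition (6). It is holomorphic in $N$ where $\delta<\delta_N$, and it is bounded by $\exp(c\,\delta^{-1/2}\log^2\delta)$.

**5) Independence of $\delta$.** Let $\delta<\delta'\le\min(2\delta,\delta_N)$. Insert the factor $\prod_j[g_j/(1+g_j)]^\mu$ into (9). It is bounded on the vertical paths, and it shifts $d_S$ by $(|S|-1)\mu$. By step 4, the expressions for $\delta$ and $\delta'$ are meromorphic in $\mu$ and regular at $\mu=0$. It is therefore enough to compare them for large real $\mu$, where all integrals converge absolutely.

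By (23) and (24), each path from $\delta$ to $\delta\pm i\infty$ may be replaced by the segment $[\delta,\delta']$ followed by the vertical path from $\delta'$. On the segment, the two contributions combine through $P_j^++P_j^-=1$. The result is (9) with $\delta'$ in place of $\delta$.

Thus (9) defines a single holomorphic function on $\operatorname{Re}N>-1$. The choice $\delta=\delta_N$ gives (7).

## 5. Return to integer particle number

Fix an integer $N\ge0$ and $\delta\le\delta_N$. We show that (9) equals (2).

**1) A simplex as a sum of cones.** Let $\psi$ be holomorphic near the set $\{x\in\mathbb C^m:\sum_kx_k=L,\ \operatorname{Re}x_k\ge0\}$ within its hyperplane, where $L>0$. Let $\mathcal K$ be the cone spanned by the differences of unit vectors $\mathbf e_k-\mathbf e_j$ with $k<j$. Assume that $\psi$ decays exponentially in $|\operatorname{Im}x|$, uniformly for $\operatorname{Im}x\in\mathcal K$. Then

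$$\int_{x_k\ge0}\psi\,dx_1\cdots dx_{m-1}=\sum_{j=1}^m\ \prod_{k<j}\int_0^{i\infty}dx_k\prod_{k>j}\int_0^{-i\infty}dx_k\ \psi,\tag{32}$$

where the $j$th term uses the constraint to eliminate $x_j$.

For $m=1$ this is trivial. For $m>1$, fix $x_m\in(0,L)$ and apply (32) inductively to the other variables. In the $j$th resulting term, replace the path of $x_m$ by the ray from $0$ to $-i\infty$ and the ray from $L-i\infty$ to $L$. This adds a positive multiple of $\mathbf e_j-\mathbf e_m$ to $\operatorname{Im}x$, so the decay assumption applies. The first ray gives the $j$th term of (32).

On the second ray, $x_1,\dots,x_{m-1}$ are purely imaginary and $\operatorname{Im}\sum_{k<m}x_k>0$. Use them as integration variables, all oriented upwards. Let $a_k$ be the indicator of $\operatorname{Im}x_k>0$. The weights of these terms telescope:

$$\sum_{j<m}\prod_{k<j}a_k\prod_{j<k<m}(a_k-1)=\prod_{k<m}a_k-\prod_{k<m}(a_k-1).$$

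The last product vanishes when $\operatorname{Im}\sum_{k<m}x_k>0$. The first gives the term $j=m$, and (32) follows.

**2) Application to the gas.** Split the domain of (2) according to the cyclic order of the charges, and according to which of the $n$ cyclic gaps are smaller than $\delta$. These small gaps define clusters $C_1,\dots,C_m$. Number them cyclically, with the marked charge in $C_1$. Let $h_k\ge\delta$ be the gap that follows $C_k$. For fixed inner gaps, the variables $x_k=h_k-\delta$ range over a simplex.

Integration over this simplex leaves an integral of the form (28). Its function $Z$ is again holomorphic in $(p,\ell)$, and it is entire in the exponents between clusters. Steps 1–4 of section 4 therefore provide the continuation that defines (2), and show that it is regular under (6). It now suffices to compare (2) with (9) at fixed positive inner gaps.

For integer $N$ the integrands in (11) are $2\pi$-periodic. Hence $\Phi$, as a function of the positions and of $\eta$, does not depend on where the circle is cut. Expand

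$$\Phi=\sum_l\Phi_l\prod_k\eta_{C_k}^{l_k},\qquad l\in\mathbb Z^m,\quad\sum_kl_k=0,$$

and put $\chi_k=-(l_1+\dots+l_k)$.

If the circle is cut at $h_j$, the variable $q$ belonging to $h_k$ occurs in this term with exponent $\chi_k-\chi_j$. The marked charge lies to the right of $h_k$ exactly when $k>j$. Write $k\succ j$ if $\chi_k>\chi_j$, or if $\chi_k=\chi_j$ and $k>j$. This is a total order. For the cut at $h_j$, the projection $P^+$ at $h_k$ keeps the term when $k\succ j$, and $P^-$ keeps it otherwise.

To check the decay needed in (32), let $\operatorname{Re}h_k\ge\delta$ and take the torus (26) with $\Lambda=1$. For fixed $N$, the numbers $|\theta_C|$ are then bounded above and below. The bound (25) needed no upper bound on the outer gaps, so the determinant is bounded on this torus. Cauchy's estimate and (23) give

$$\Phi_l=O\Big(\exp\Big[-\operatorname{Re}\nu\sum_k\chi_k\operatorname{Im}h_k-c'\sum_k|\operatorname{Im}h_k|\Big]\Big).$$

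Relabel the variables in decreasing order for $\succ$. The first sum is then nonnegative on $\mathcal K$, so (32) applies to $\Phi_l$. Its $j$th term is exactly the contribution of $\Phi_l$ to (9) for the linear ordering obtained by cutting at $h_j$.

We may sum over $l$ under the integrals. On the simplex the Laurent series converges uniformly, and on the vertical paths it is dominated by (23) and (27).

Finally, choosing a cyclic order, a set of small gaps and one large gap at which to cut is the same as choosing a linear ordering and a set of inner gaps. Every term of (9) thus arises exactly once. Hence $\mathcal I(N)=I(N)$, which proves (i).

As a check, take $n=2$, $\xi_a=1$ and $\kappa_{12}=-1$, with single charges as clusters. Each block of $\Gamma$ then has rank one, and (20) gives (4) with $e^{\pm i(N+2)g}$ multiplied by $q^{\pm1}$. After reflecting the downward paths, (9) reduces to

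$$\mathcal I(N)=i\operatorname*{Res}_{g=0}\frac{e^{i(N+2)g}}{(2\sin\frac g2)^4}=\frac{(N+1)(N+2)(N+3)}6,$$

which is the known moment of moments [6].

## 6. The time integral

By (7), the series in (3) converges for $|z|<1$. For $0<s_0<1$ consider

$$\frac1{2\pi i}\int_{s_0-i\infty}^{s_0+i\infty}\frac{\pi z^{-s}}{\sin\pi s}\,\mathcal I(-s)\,ds.\tag{33}$$

This is the contour integral used in [3] for $n=1$. By (7), it converges for $|\arg z|<\pi$, is holomorphic there, and does not depend on $s_0$.

For $0<z<1$, move the line to the left through $\operatorname{Re}s=-k-\frac12$ and let $k\to\infty$. The remaining integral tends to zero by (7), and the residues at $s=-N$ are $(-z)^NI(N)$. So (33) continues $\bar{\mathcal A}$ to $\mathbb C\setminus(-\infty,-1]$.

On the positive axis, (33) is $O(z^{-s_0})$ for every $s_0\in(0,1)$. This gives the late-time decay, as well as the absolute convergence of (3) for $0<\operatorname{Re}s<1$. Mellin inversion of (33) then yields (8), and the theorem is proved. ∎
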